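\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mI}{\boldsymbol{\mathsf{I}}}
\newcommand{\mJ}{\boldsymbol{\mathsf{J}}}
\newcommand{\mB}{\boldsymbol{\mathsf{B}}}
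\newcommand{\mC}{\boldsymbol{\mathsf{C}}}
\newcommand{\mK}{\boldsymbol{\mathsf{K}}}
\newcommand{\mM}{\boldsymbol{\mathsf{M}}}
\newcommand{\mW}{\boldsymbol{\mathsf{W}}}

\begin{document}
\title{A Sharp MMSE Lower Bound via Refined Poincar\'e Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the minimum mean squared error (MMSE) in exponential families with an arbitrary input distribution. Zieder, Dytso and Cardone bounded this MMSE from below by the conditional variance of the information density. Under the Bakry--\'Emery condition, their bound is strictly improved here, by an explicit factor between one and two that needs no further knowledge of the input. For Gaussian noise, the result is the best possible bound in terms of that variance. A stronger version, which uses the conditional distribution of the information density, is then analyzed in $k$-dimensional Gaussian noise. It is within a factor $4+2.2k$ of the MMSE for every input and every noise level. It has the correct high-noise limit for every input, with no tail or moment assumption. It is asymptotically exact in low noise for continuous, mixed and finitely supported inputs, whereas the earlier bound loses a factor of two in the first two cases and an unbounded factor in the third. Finally, the requirement that the sufficient statistic have a bounded Jacobian is removed.
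\end{abstract}

\section{Introduction}
The minimum mean squared error $\mmse(\X|\Y)=\E\|\X-\E[\X|\Y]\|^2$ is the benchmark for estimating an input $\X\in\R^d$ from an observation $\Y\in\R^k$. It seldom has a closed form, so one looks for lower bounds that hold for every input distribution and stay accurate as the noise level varies.

We study such bounds for an exponential family, that is, for a conditional probability density function (pdf)
\begin{equation}\label{eq:family}
f_{\Y|\X}(\y|\x)=h(\y)\eu^{\langle \x,\T(\y)\rangle-\phi(\x)},\qquad \x\in\mathcal X\subseteq\R^d,\quad \y\in\mathcal Y\subseteq\R^k .
\end{equation}
Throughout, $\mathcal Y$ is open, $h>0$ and $\T$ are smooth, and the $k\times d$ Jacobian $\mJ(\y)=[\nabla T_1(\y)\ \cdots\ \nabla T_d(\y)]$ has rank $d$. The distribution $P_\X$ is arbitrary. The information density and its conditional variance are
\[
\iota(\x;\y)=\log\frac{f_{\Y|\X}(\y|\x)}{f_\Y(\y)},\qquad V(\x)=\Var\big(\iota(\x;\Y)\mid\X=\x\big).
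\]
Suppose that $P_{\Y|\X=\x}$ satisfies a Poincar\'e inequality with constant $\kappa(\x)$ on a class of functions containing $\iota(\x;\cdot)$, and that $\rho\|\mJ(\y)\|\le1$ for all $\y$. The main theorem of Zieder, Dytso and Cardone \cite[Thm.~2]{ZDC} then states that
\begin{equation}\label{eq:old}
\mmse(\X|\Y)\ge L_0:=\rho^2\,\E[\kappa(\X)V(\X)] .
\end{equation}
For Gaussian noise, they proved that $L_0$ is tight in high noise when $\X$ is sub-Gaussian. They left open its low-noise behavior and the existence of a performance guarantee at finite noise. We strengthen \eqref{eq:old} and address both questions.

\subsection{Related Work}
Three families of lower bounds are relevant here.

The \emph{first} is the Weiss--Weinstein family \cite{WW}, which is built on the Cauchy--Schwarz inequality. Its best-known member, the Bayesian Cram\'er--Rao bound, needs a regular input pdf. In high Gaussian noise it is tight only for Gaussian inputs \cite{ZDC}.

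The \emph{second} is the Ziv--Zakai family \cite{ZZ}, which reduces estimation to hypothesis testing. Jeong, Dytso and Cardone \cite{JDC} extended it to arbitrary inputs and proved low-noise tightness for mixed inputs in Gaussian noise. For discrete inputs, they showed that the bound vanishes without valley filling, and that it remains suboptimal in high noise, under a mild support condition, with valley filling.

The \emph{third} family uses functional inequalities. It includes the log-Sobolev bounds of \cite{Aras} and the bound \eqref{eq:old}, whose Gaussian-noise case goes back to \cite{DPS}; see also \cite{DCZ}. The closest later work is by Mohajer \emph{et al.} \cite{Moh}, who extended \eqref{eq:old} to non-canonical parametrizations. They also computed its low-noise behavior for Bernoulli--Gaussian inputs. In the scalar case their limit is half that of the MMSE \cite{WV}.

Our analytic tools are largely known. Remainder terms for the Gaussian Poincar\'e inequality appear in \cite{HK,BakL}, and for the Brascamp--Lieb inequality \cite{BL} in \cite{Harge,BGG}. We also use Ehrhard's rearrangement inequality \cite{Ehr,CK} and Caffarelli's contraction theorem \cite{Caf}. The observation behind our closed-form bound is that, for the information density, a suitable remainder can be bounded below in terms of the estimation error itself.

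\subsection{Contributions and Outline}
Section~\ref{sec:main} proves the new bound (Theorem~\ref{thm:main}) and then studies it in Gaussian noise. There we establish the optimality of its closed form (Theorem~\ref{thm:opt}), guarantees at every noise level (Theorem~\ref{thm:finite}), and tightness in high and low noise (Theorems~\ref{thm:high} and~\ref{thm:low}). Section~\ref{sec:ext} proves the underlying variance inequality and gives bounds that do not involve $\rho$ (Theorem~\ref{thm:ext}). It ends with a non-Gaussian example in which $L_0=0$ and the new bound is asymptotically exact.

\subsection{Notation}
We write $\E_\x$ and $\Pr_\x$ for expectation and probability given $\X=\x$, and put $\bar V=\E V(\X)$. Derivatives of $\iota$ and $f_{\Y|\X}$ are taken in $\y$, and $\Delta$ is the Laplacian. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We set $\|\vv\|_{\mW}^2=\langle\vv,\mW\vv\rangle$, $t_+=\max\{t,0\}$ and $\Ent(\xi)=\E[\xi\log\xi]-\E\xi\log\E\xi$. The variables $Z$ and $\Z$ are standard normal, and $\varphi$ and $Q$ are the pdf and the tail function of $Z$. Logarithms are natural, $0\cdot\infty=0$, and $A\simeq B$ means $A/B\to1$. A cutoff is a function $\chi_R=\chi(\cdot/R)$, where $\chi$ is smooth, compactly supported and equal to one near the origin.

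\section{A Sharp Lower Bound on the MMSE}\label{sec:main}
Let $\vs=\vs(\x,\y)=\nabla\log f_{\Y|\X}(\y|\x)=\nabla\log h(\y)+\mJ(\y)\x$. As in \cite[Prop.~2]{ZDC}, we begin with Tweedie's formula in the form
\begin{equation}\label{eq:grad}
\nabla\iota(\x;\y)=\mJ(\y)\big(\x-\E[\X|\Y=\y]\big).
\end{equation}
No moment condition is needed. Indeed, the set of $\mathbf t$ with $\E\,\eu^{\langle\X,\mathbf t\rangle-\phi(\X)}<\infty$ is convex and contains $\T(\y)$ for almost every $\y$. Hence it contains the whole open set $\T(\mathcal Y)$. All posterior moments are therefore finite, $f_\Y$ is smooth, and \eqref{eq:grad} follows by differentiating under the expectation.

By \eqref{eq:grad}, $\E[\nabla\iota|\Y]=\mathbf 0$ and $\vs-\nabla\iota$ is a function of $\Y$ alone. Thus, for any matrix $\mC=\mC(\Y)$,
\begin{align}
\E[\langle\nabla\iota,\mC\vs\rangle|\Y]&=\E[\langle\nabla\iota,\mC\nabla\iota\rangle|\Y],\label{eq:orth}\\
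\E[\langle\nabla\iota,\mC\nabla\iota\rangle|\Y]&\le\E[\langle\vs,\mC\vs\rangle|\Y]\qquad\text{if }\mC\succeq0.\label{eq:proj}
\end{align}

\subsection{Refined Poincar\'e Inequalities}
We use two refinements. The first is a variant of the dimensional Brascamp--Lieb inequalities of \cite{Harge,BGG}, with a free matrix field $\mB$. It is proved in Section~\ref{sec:ext}.

\begin{lem}\label{lem:BL}
Let $\U$ have a smooth positive pdf $f$ on $\R^k$ with $-\nabla^2\log f\succeq\kappa\mW$, where $\kappa>0$ and $\mW(\cdot)$ is continuous and positive definite. For a smooth $\mB:\R^k\to\R^{k\times k}$, put $\vb=\mB\nabla\log f+\operatorname{div}\mB$, where $(\operatorname{div}\mB)_i=\sum_j\partial_jB_{ij}$. Then every smooth $g$ with $\E\|\nabla g\|^2_{\mW^{-1}}<\infty$ satisfies
\[
\kappa\Var(g)\le\E\|\nabla g-\vb\|_{\mW^{-1}}^2+\kappa\,\E\|\mB\|_F^2,
\]
where all functions are evaluated at $\U$.
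\end{lem}

The second refinement replaces the variance by a larger measure of spread. For a real random variable $\xi$, let $q$ be the nondecreasing function for which $q(Z)$ has the law of $\xi$. Define
\[
\mathcal D(\xi)=\E[q'(Z)^2]
\]
if $q$ is locally absolutely continuous, and $\mathcal D(\xi)=\infty$ otherwise. This quantity depends only on the law of $\xi$, and is unchanged by shifts and sign changes. When it is finite, the Gaussian Poincar\'e and log-Sobolev inequalities \cite{Gross}, applied to $q-\E\xi$, give
\begin{equation}\label{eq:D}
\Var(\xi)\le\mathcal D(\xi),\qquad \Ent\big((\xi-\E\xi)^2\big)\le2\mathcal D(\xi).
\end{equation}

\begin{lem}\label{lem:Ehr}
In the setting of Lemma~\ref{lem:BL} with $\mW=\mI_k$, we have $\kappa\,\mathcal D(g(\U))\le\E\|\nabla g(\U)\|^2$.
\end{lem}
\begin{IEEEproof}
Ehrhard's inequality \cite{Ehr,CK} states that $\mathcal D(F(\Z))\le\E\|\nabla F(\Z)\|^2$ for Lipschitz $F$. It extends by density to the Gaussian Sobolev space $W^{1,2}$, because $F\mapsto q$ is an $L^2$ contraction and $q\mapsto\E[q'(Z)^2]$ is lower semicontinuous. By Caffarelli's theorem \cite{Caf}, $\U$ has the law of $\mathbf S(\Z)$ for a $\kappa^{-1/2}$-Lipschitz map $\mathbf S$. Take $F=g\circ\mathbf S$, which is square integrable by Lemma~\ref{lem:BL} with $\mB=0$.
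\end{IEEEproof}

\subsection{The New Lower Bound}
Let $D(\x)$ be the value of $\mathcal D$ at the law of $\iota(\x;\Y)$ given $\X=\x$. We also need two quantities that depend only on the channel:
\[
\Lambda(\x)=\E_\x\|\vs\|^2+k\kappa(\x),\qquad
\Gamma(\x)=\E_\x\Big[\big(\Delta f_{\Y|\X}/f_{\Y|\X}\big)^2\Big]\in(0,\infty].
\]

\begin{theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
\item $\mathcal Y=\R^k$, $\kappa(\x)\ge0$, and the Bakry--\'Emery condition $-\nabla^2\log f_{\Y|\X}(\cdot|\x)\succeq\kappa(\x)\mI_k$ holds whenever $\kappa(\x)>0$;
\item $\bar\Lambda:=\E\Lambda(\X)<\infty$;
\item $\rho>0$ and $\rho\|\mJ(\y)\|\le1$ for all $\y$.
\end{enumerate}
Define
\begin{align*}
\psi_\theta(\x)&=\kappa(\x)V(\x)+\min_{0\le c\le\sqrt{\Gamma(\x)V(\x)}}\Big\{\frac{c^2}{\Lambda(\x)}-\theta c\Big\},\\
L_1&=\rho^2\sup_{0\le\theta<1}\frac{\E\psi_\theta(\X)}{1-\theta},\qquad
L_2=\rho^2\,\E[\kappa(\X)D(\X)].
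\end{align*}
Then
\begin{equation}\label{eq:new}
\mmse(\X|\Y)\ge L:=\max\{L_1,L_2\}.
\end{equation}
Moreover, $L_2\ge L_0$, the number $\tau=4L_0/(\rho^2\bar\Lambda)$ lies in $[0,1]$, and
\begin{equation}\label{eq:closed}
L_1\ge\frac{2}{1+\sqrt{1-\tau}}\,L_0 .
\end{equation}
In particular, $L>L_0$ whenever $L_0>0$.
\end{theorem}
\begin{IEEEproof}
Put $N(\x)=\E_\x\|\nabla\iota\|^2$ and $c(\x)=\E_\x\langle\nabla\iota,\vs\rangle$. By \eqref{eq:orth}, \eqref{eq:proj} and condition 2),
\begin{equation}\label{eq:self}
\E c(\X)=\E N(\X)\le\E\|\vs\|^2<\infty .
\end{equation}
Fix $\x$ with $N(\x),\Lambda(\x)<\infty$. We claim that
\begin{equation}\label{eq:two}
N(\x)\ge\kappa(\x)V(\x)+\frac{c(\x)^2}{\Lambda(\x)},\qquad c(\x)^2\le\Gamma(\x)V(\x).
\end{equation}
If $\kappa(\x)=0$, the first inequality is Cauchy--Schwarz. Otherwise, Lemma~\ref{lem:BL} with $\mW=\mI_k$ and $\mB=\beta\mI_k$ gives $\kappa V\le N-2\beta c+\beta^2\Lambda$, and we choose $\beta=c/\Lambda$.

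If $V(\x)=0$, then $\iota(\x;\cdot)$ is constant and $c(\x)=0$. For the second inequality we may therefore assume that $V(\x)$ and $\Gamma(\x)$ are finite. With $\bar\iota=\iota-\E_\x\iota$, integration by parts gives
\[
\E_\x[\chi_R\langle\nabla\iota,\vs\rangle]
=-\E_\x\Big[\chi_R\,\bar\iota\,\frac{\Delta f_{\Y|\X}}{f_{\Y|\X}}\Big]-\E_\x[\bar\iota\,\langle\nabla\chi_R,\vs\rangle].
\]
The last term is $O(1/R)$. Letting $R\to\infty$ and applying Cauchy--Schwarz completes the proof of \eqref{eq:two}.

For $0\le\theta<1$, we now have
\begin{align*}
(1-\theta)\rho^{-2}\,\mmse(\X|\Y)
&\stackrel{\rm(a)}{\ge}(1-\theta)\E N(\X)
\stackrel{\rm(b)}{=}\E[N(\X)-\theta c(\X)]\\
&\stackrel{\rm(c)}{\ge}\E\Big[\kappa(\X)V(\X)+\frac{c(\X)^2}{\Lambda(\X)}-\theta|c(\X)|\Big]
\stackrel{\rm(d)}{\ge}\E\psi_\theta(\X).
\end{align*}
Here (a) uses \eqref{eq:grad} and condition 3); (b) is \eqref{eq:self}; and (c) and (d) are the two parts of \eqref{eq:two}. Hence $L_1\le\rho^2\E N(\X)\le\mmse(\X|\Y)$. Lemma~\ref{lem:Ehr} and \eqref{eq:D} give $N\ge\kappa D\ge\kappa V$, so also $L_0\le L_2\le\mmse(\X|\Y)$.

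Finally, dropping the constraint on $c$ in $\psi_\theta$ yields
\[
(1-\theta)L_1\ge\tfrac14\rho^2\bar\Lambda\,(\tau-\theta^2).
\]
Since $L_1$ is finite, letting $\theta\uparrow1$ shows that $\tau\le1$. The choice $\theta=1-\sqrt{1-\tau}$, or $\theta\uparrow1$ if $\tau=1$, gives \eqref{eq:closed}.
\end{IEEEproof}

\begin{remark}
Condition 3) is the third condition of \cite[Thm.~2]{ZDC}, and the Bakry--\'Emery condition is the one through which \eqref{eq:old} is evaluated in \cite{ZDC,Moh}. The bound $L_1$ uses the same function $V$ as $L_0$, while $L_2$ uses the conditional law of $\iota$. All three require $f_\Y$. A general Poincar\'e inequality, and the case $\rho=0$, are treated in Theorem~\ref{thm:ext}.
\end{remark}

\subsection{Optimality in Gaussian Noise}
For the rest of this section, let $\Y=\X+\sigma\Z$ with $\Z$ independent of $\X$, and denote the MMSE by $\mmse(\sigma^2)$. It is at most $k\sigma^2$. Theorem~\ref{thm:main} applies to every $P_\X$, with $\kappa=\sigma^{-2}$, $\rho=\sigma^2$, $\Lambda=2k\sigma^{-2}$ and $\Gamma=2k\sigma^{-4}$. We obtain $L_0=\sigma^2\bar V$, $L_2=\sigma^2\E D(\X)$, and
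\begin{equation}\label{eq:L1G}
L_1=\sup_{0\le\theta<1}\frac{\sigma^2}{1-\theta}\Big(\bar V-\frac{k\theta^2}{2}+\E\Big[\big(\theta\sqrt{k/2}-\sqrt{V(\X)}\big)_+^2\Big]\Big).
\end{equation}
The closed form \eqref{eq:closed} becomes
\begin{equation}\label{eq:closedG}
\mmse(\sigma^2)\ge\sigma^2\Big(k-\sqrt{k^2-2k\bar V}\Big).
\end{equation}

We record some facts for later use. Let $\tilde g(\y)=\E\,\eu^{-\|\y-\X\|^2/(2\sigma^2)}$, so that
\begin{equation}\label{eq:iotaG}
\iota(\x;\x+\sigma\z)=-\tfrac12\|\z\|^2-\log\tilde g(\x+\sigma\z).
\end{equation}
Set $F_\x(\z)=\E_\x\iota-\iota(\x;\x+\sigma\z)$. At $\y=\x+\sigma\z$,
\begin{equation}\label{eq:F}
\nabla F_\x(\z)=\frac{\E[\X|\Y=\y]-\x}{\sigma},\qquad
\nabla^2F_\x(\z)=\frac{\Cov(\X|\Y=\y)}{\sigma^2}\succeq0 .
\end{equation}
We have $C^{-1}\eu^{-\|\y\|^2/\sigma^2}\le\tilde g(\y)\le1$ for some $C$. Also, Jensen's inequality gives $\E[\|\y-\X\|^2|\Y=\y]\le-2\sigma^2\log\tilde g(\y)$. Thus $F_\x$ and its first two derivatives grow at most polynomially.

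Let $w_n(\x)$ be the second moment of the degree-$n$ Hermite component of $F_\x(\Z)$. The standard identities for Hermite expansions give
\begin{equation}\label{eq:Hermite}
V(\x)=\sum_{n\ge1}w_n(\x),\qquad
\frac{\mmse(\sigma^2)}{\sigma^2}=\E\|\nabla F_\X(\Z)\|^2=\E\sum_{n\ge1}n\,w_n(\X),\qquad
w_2(\x)=\tfrac12\|\E\nabla^2F_\x(\Z)\|_F^2 .
\end{equation}

The next theorem shows that no function of $\bar V$, $k$ and $\sigma$ improves on \eqref{eq:closedG}.

\begin{theorem}\label{thm:opt}
Let $\mM=\sigma^{-2}\E[\Cov(\X|\Y)]$. For every $P_\X$,
\begin{equation}\label{eq:matrix}
2\bar V+\|\mI_k-\mM\|_F^2\le k,
\end{equation}
with equality if and only if $\X$ is Gaussian, possibly degenerate. The set of possible values of $\bar V$ is $[0,k/2)$, and for every $v$ in this set
\[
\min\big\{\mmse(\sigma^2):\ P_\X\text{ such that }\bar V=v\big\}=\sigma^2\big(k-\sqrt{k^2-2kv}\big).
\]
The minimizers are exactly the isotropic Gaussian inputs with $\bar V=v$.
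\end{theorem}
\begin{IEEEproof}
By \eqref{eq:F}, \eqref{eq:Hermite} and Jensen's inequality,
\[
\Tr(\mM)-\bar V=\E\sum_{n\ge2}(n-1)w_n(\X)\ge\E w_2(\X)\ge\tfrac12\|\mM\|_F^2,
\]
which is \eqref{eq:matrix}. Equality forces some $F_\x$ to be a polynomial of degree at most two. Then $\log f_\Y$ is quadratic and $\Y$ is Gaussian. Dividing characteristic functions shows that $\X$ is Gaussian.

Conversely, if $\X$ is Gaussian with covariance $\mK$, then $\nabla^2F_\x=\mM=\mK(\mK+\sigma^2\mI_k)^{-1}$ is constant, and equality holds. This matrix is never $\mI_k$, so $\bar V<k/2$ for every input.

Next, $\|\mI_k-\mM\|_F^2\ge(k-\Tr(\mM))^2/k$, with equality exactly when $\mM$ is a multiple of $\mI_k$. Since $\Tr(\mM)\le k$, equality holds in \eqref{eq:closedG} exactly for Gaussian inputs with $\mK=t\sigma^2\mI_k$, $t\ge0$. For these inputs $\bar V=\frac k2(1-(1+t)^{-2})$, which ranges over $[0,k/2)$.
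\end{IEEEproof}

\subsection{Guarantees in the Finite-Noise Regime}
Theorem~\ref{thm:low} will show that $\mmse(\sigma^2)/L_0$ is unbounded, even for a scalar binary input. For the new bound, the ratio is bounded uniformly in the input and the noise level.

\begin{theorem}\label{thm:finite}
For every $P_\X$ and every $\sigma>0$,
\begin{equation}\label{eq:factor}
L_2\le\mmse(\sigma^2)\le4L_2+2.2kL_0\le(4+2.2k)L_2 ,
\end{equation}
and $L_2=\mmse(\sigma^2)$ if $\X$ takes two values. In addition, we have the dimension-free guarantee
\begin{equation}\label{eq:average}
L_0\ge\int_0^1\mmse(r\sigma^2)\dd r\ge\tfrac12\,\mmse(\sigma^2/2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound rests on a reverse log-Sobolev inequality for convex functions, proved in Appendix~\ref{app:convex}.

\begin{lem}\label{lem:convex}
Let $F:\R^k\to\R$ be smooth and convex with $\E F(\Z)=0$. Suppose that $F$ and its first two derivatives grow at most polynomially. Then
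\[
\E\|\nabla F(\Z)\|^2\le2\,\Ent\big(F(\Z)^2\big)+2.2k\,\E[F(\Z)^2].
\]
\end{lem}

Together with \eqref{eq:D}, the lemma gives $\E\|\nabla F_\x(\Z)\|^2\le4D(\x)+2.2kV(\x)$. Averaging over $\X$ proves \eqref{eq:factor}. If $\X$ takes the two values $\x$ and $\x'$, then $F_\x(\z)$ is a monotone function of $\langle\z,\x'-\x\rangle$. In that case $D(\x)=\E\|\nabla F_\x(\Z)\|^2$ by the definition of $\mathcal D$.

For \eqref{eq:average}, we use the classical Gaussian interpolation of the variance (see, e.g., \cite{HPA}). Write $\Z=\sqrt r\,\Z'+\sqrt{1-r}\,\Z''$ with $\Z',\Z''$ independent and standard normal. Let $\hat\x(\y)=\E[\X|\Y=\y]$ and $\hat\x_r(\y)=\E\hat\x(\y+\sigma\sqrt{1-r}\,\Z'')$. Then
\[
\sigma^2\,\E\sum_{n\ge1}nr^{n-1}w_n(\X)
\stackrel{\rm(a)}{=}\sigma^2\,\E\big\|\E[\nabla F_\X(\Z)|\X,\Z']\big\|^2
\stackrel{\rm(b)}{=}\E\big\|\hat\x_r(\X+\sigma\sqrt r\,\Z')-\X\big\|^2
\stackrel{\rm(c)}{\ge}\mmse(r\sigma^2).
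\]
Step (a) holds because conditioning on $\Z'$ multiplies a Hermite component of degree $n-1$ by $r^{(n-1)/2}$. Step (b) is \eqref{eq:F}. Step (c) holds because $\hat\x_r$ is an estimator of $\X$ at noise variance $r\sigma^2$. The left side integrates over $r\in(0,1)$ to $L_0$. The second inequality in \eqref{eq:average} follows because the MMSE is nondecreasing in the noise variance.
\end{IEEEproof}

\subsection{Tightness in the High-Noise Regime}
Inequality \eqref{eq:average} removes the sub-Gaussian assumption from \cite[Thm.~3]{ZDC}. Let $\Var(\X)=\frac12\E\|\X-\X'\|^2\in[0,\infty]$, where $\X'$ is an independent copy of $\X$.

\begin{theorem}\label{thm:high}
For every $P_\X$, each of $L_0$, $L_1$, $L_2$ and $\mmse(\sigma^2)$ tends to $\Var(\X)$ as $\sigma\to\infty$.
\end{theorem}
\begin{IEEEproof}
Expressing the posterior variance through two independent posterior samples gives
\[
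\mmse(\sigma^2)=\frac12\,\E\Big[\|\X-\X'\|^2\int\frac{f_{\Y|\X}(\y|\X)f_{\Y|\X}(\y|\X')}{f_\Y(\y)}\dd\y\Big].
\]
Substitute $\y=\sigma\z$. Both $\sigma^kf_{\Y|\X}(\sigma\z|\x)$ and, by bounded convergence, $\sigma^kf_\Y(\sigma\z)$ tend to the standard normal pdf at $\z$. Fatou's lemma gives $\liminf\mmse(\sigma^2)\ge\Var(\X)$. Applying Fatou's lemma again, in \eqref{eq:average}, gives $\liminf L_0\ge\Var(\X)$. The claim follows from $L_0\le L_i\le\mmse(\sigma^2)\le\Var(\X)$ for $i=1,2$.
\end{IEEEproof}

\subsection{Tightness in the Low-Noise Regime}
\begin{theorem}\label{thm:low}
The following statements hold as $\sigma\to0$.
\begin{enumerate}
\item Let $P_\X=(1-\alpha)P_{\rm d}+\alpha P_{\rm c}$ with $0<\alpha\le1$, where $P_{\rm d}$ is discrete and $P_{\rm c}$ is absolutely continuous on $\R^k$. Then
\[
L_1\simeq\mmse(\sigma^2)\simeq\alpha k\sigma^2,\qquad\text{whereas}\qquad L_0\simeq\tfrac12\alpha k\sigma^2 .
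\]
\item Let $\X$ take $n$ values, $2\le n<\infty$, with masses $p_\x>0$ and minimum distance $\delta$. Let $A$ be the sum of $\sqrt{p_\x p_{\x'}}$ over ordered pairs at distance $\delta$. Then
\[
L_2\simeq\mmse(\sigma^2)\simeq\frac{\pi\delta^2A}{4}\,Q\Big(\frac{\delta}{2\sigma}\Big),\qquad\text{whereas}\qquad\frac{L_0}{\mmse(\sigma^2)}=O(\sigma^2).
\]
\end{enumerate}
\end{theorem}

The behavior of the MMSE itself is known in part 1) \cite{WV,JDC} and, for $k=1$, in part 2) \cite{Alv}. The limit of $L_0$ for Bernoulli--Gaussian inputs is in \cite{Moh}. The main new assertion is that $L\simeq\mmse(\sigma^2)$ in both parts.

\begin{IEEEproof}
Part 2) is proved in Appendix~\ref{app:finite}. For part 1), we use the following lemma, proved in Appendix~\ref{app:Leb}. It allows non-Gaussian noise, which will be needed in Section~\ref{sec:ext}.

\begin{lem}\label{lem:Leb}
Let $\Y=\X+\sigma\mathbf N$, where $\mathbf N$ is independent of $\X$ and has a pdf $g_\sigma$. Suppose that $0<g_\sigma(\z)\le C\eu^{-\|\z\|}$ and that $g_\sigma$ tends pointwise to the standard normal pdf as $\sigma\to0$. Then $\liminf_{\sigma\to0}V(\x)\ge k/2$ for almost every $\x$ with respect to the absolutely continuous part of $P_\X$.
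\end{lem}

We first bound the MMSE from above. Fix $R>0$ and a finite set $\mathcal S$ of atoms. Estimate $\X$ by the point of $\mathcal S$ nearest to $\Y$ if there is one within distance $R\sigma$, and by $\Y$ otherwise. The error divided by $\sigma$ is at most $\|\Z\|+R$. It tends to $0$ if $\X\in\mathcal S$ and $\|\Z\|\le R$, and to $\|\Z\|$ otherwise. Apply dominated convergence, then let $R\to\infty$ and let $\mathcal S$ exhaust the atoms. This gives
\begin{equation}\label{eq:upper}
\limsup_{\sigma\to0}\mmse(\sigma^2)/\sigma^2\le\alpha k .
\end{equation}

Next, let $\x$ be an atom of mass $p$. By \eqref{eq:iotaG}, $\iota(\x;\x+\sigma\z)$ lies between $-\|\z\|^2/2$ and $\log(1/p)$, and it tends to $\log(1/p)$. Hence $V(\x)\to0$. Combined with Lemma~\ref{lem:Leb} and bounded convergence, this shows that the expectation in \eqref{eq:L1G} tends to $(1-\alpha)k\theta^2/2$. Thus, for fixed $\theta<1$,
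\begin{equation}\label{eq:squeeze}
(1-\theta)k\ge(1-\theta)L_1/\sigma^2\ge\bar V-\alpha k\theta^2/2+o(1).
\end{equation}
Letting $\sigma\to0$ and then $\theta\uparrow1$ gives $\limsup\bar V\le\alpha k/2$. Lemma~\ref{lem:Leb} and Fatou's lemma give $\liminf\bar V\ge\alpha k/2$. This proves the claim for $L_0$.

Inserting the limit of $\bar V$ into \eqref{eq:squeeze} gives $\liminf L_1/\sigma^2\ge\alpha k(1+\theta)/2$. It remains to let $\theta\uparrow1$ and compare with \eqref{eq:upper}.
\end{IEEEproof}

\subsection{Evaluations}
We illustrate the gain on the three types of input considered in \cite{ZDC}.
\begin{enumerate}
\item \emph{Gaussian input.} If $\X$ has covariance $t\sigma^2\mI_k$ with $t>0$, then \eqref{eq:closedG} is an equality, whereas $L_0/\mmse(\sigma^2)=(2+t)/(2+2t)$.
\item \emph{BPSK input.} If $X=\pm1$ with equal probabilities, then $L=\mmse(\sigma^2)$ for every $\sigma$, whereas $L_0/\mmse(\sigma^2)\to0$ as $\sigma\to0$.
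\item \emph{Sparse input.} If $P_X=0.6\,\delta_0+0.4\,\mathcal N(0,1)$, then $L/\mmse(\sigma^2)\to1$ at both ends of the noise range. The table shows the effect of \eqref{eq:closedG} alone at intermediate noise. The rows for $L_0$ and the MMSE are the Monte Carlo values plotted in \cite[Fig.~3]{ZDC}. The row between them is computed from $L_0$.
\end{enumerate}
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\sigma$ & $0.606$ & $1.010$ & $2.020$ & $3.030$\\
\midrule
$L_0$ & $0.108$ & $0.208$ & $0.341$ & $0.373$\\
Bound \eqref{eq:closedG} & $0.131$ & $0.235$ & $0.357$ & $0.381$\\
MMSE & $0.142$ & $0.251$ & $0.359$ & $0.382$\\
\bottomrule
\end{tabular}
\end{center}
For singular continuous inputs, and for purely discrete inputs with infinitely many atoms, Theorem~\ref{thm:finite} applies, but we do not claim low-noise exactness. We also do not know the best dependence on $k$ in \eqref{eq:factor}.

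\section{Proof of Lemma~\ref{lem:BL} and Further Applications}\label{sec:ext}
We follow the $L^2$ method, as used in \cite{CFM,BGG}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:BL}]
For smooth compactly supported $u$, put $\mathcal Lu=-\Delta u-\langle\nabla\log f,\nabla u\rangle$. Integration by parts gives
\[
\E[g\,\mathcal Lu]=\E\langle\nabla g,\nabla u\rangle,\qquad
\E\langle\vb,\nabla u\rangle=-\E\Tr(\mB\nabla^2u),
\]
as well as Bochner's formula
\[
\E[(\mathcal Lu)^2]=\E\|\nabla^2u\|_F^2-\E\langle\nabla u,(\nabla^2\log f)\nabla u\rangle .
\]
Using the curvature assumption and completing two squares, we obtain
\begin{align}
2\E[g\,\mathcal Lu]-\E[(\mathcal Lu)^2]
&\le\E\big[2\langle\nabla g-\vb,\nabla u\rangle-\kappa\|\nabla u\|_{\mW}^2\big]
+\E\big[-2\Tr(\mB\nabla^2u)-\|\nabla^2u\|_F^2\big]\notag\\
&\le\kappa^{-1}\E\|\nabla g-\vb\|_{\mW^{-1}}^2+\E\|\mB\|_F^2 .\label{eq:dual}
\end{align}

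The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(f)$. Indeed, if $v\in L^2(f)$ is orthogonal to all of them, then $v$ is smooth and $\mathcal Lv=0$ by elliptic regularity. Hence $\E\|\nabla(\chi_Rv)\|^2=\E[v^2\|\nabla\chi_R\|^2]\to0$, so $v$ is constant.

If $g\in L^2(f)$, the supremum over $u$ of the left side of \eqref{eq:dual} is therefore $\Var(g)$, and the lemma follows. For general $g$, apply this case with $\mB=0$ to $n\tanh(g/n)$. Fatou's lemma, with the variance written through two independent copies, shows that $g\in L^2(f)$.
\end{IEEEproof}

The bound \eqref{eq:old} vanishes when $\mJ$ is unbounded, since then $\rho=0$. The next theorem replaces the supremum of $\|\mJ\|$ by an average penalty. Its first part uses only the Poincar\'e assumption of \cite{ZDC}. Its second part allows the curvature to decay to zero.

\begin{theorem}\label{thm:ext}
Let $\varepsilon>0$. We have
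\begin{equation}\label{eq:ext}
\varepsilon\,\mmse(\X|\Y)+\mathcal R\ge\E[\kappa(\X)V(\X)]
\end{equation}
in each of the following cases.
\begin{enumerate}
\item For every $\x$, $\kappa(\x)\ge0$ and $\kappa(\x)V(\x)\le\E_\x\|\nabla\iota\|^2$. The penalty is $\mathcal R=\E\langle\vs,\mC_\varepsilon\vs\rangle$. Here $\mC_\varepsilon(\y)$ is obtained by applying $\lambda\mapsto(1-\varepsilon/\lambda)_+$, with value $0$ at $\lambda=0$, to the eigenvalues of $\mJ(\y)\mJ(\y)^{\mathsf T}$.
\item We have $\mathcal Y=\R^k$ and $-\nabla^2\log f_{\Y|\X}(\y|\x)\succeq\kappa(\x)\mW(\y)$, where $\kappa>0$, $\mW$ is continuous and positive definite, and $\E\|\vs\|^2_{\mW^{-1}}<\infty$. A smooth matrix field $\mB(\y)$ satisfies
\begin{equation}\label{eq:constraint}
\langle\mJ\vv,\mW^{-1}(\mI_k-2\mB)\mJ\vv\rangle\le\varepsilon\|\vv\|^2\qquad\text{for all }\y\text{ and }\vv .
\end{equation}
The penalty is $\mathcal R=\E\|\mB\vs+\operatorname{div}\mB\|^2_{\mW^{-1}}+\E[\kappa(\X)\|\mB\|_F^2]$.
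\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In case 1), the singular value decomposition gives $\mJ^{\mathsf T}\mJ\preceq\varepsilon\mI_d+\mJ^{\mathsf T}\mC_\varepsilon\mJ$. By \eqref{eq:grad},
\[
\|\nabla\iota\|^2\le\varepsilon\|\X-\E[\X|\Y]\|^2+\langle\nabla\iota,\mC_\varepsilon\nabla\iota\rangle .
\]
Take expectations and use \eqref{eq:proj}.

In case 2), we may assume that $\mathcal R<\infty$. By \eqref{eq:proj}, $\E\|\nabla\iota\|^2_{\mW^{-1}}<\infty$. With $\vb=\mB\vs+\operatorname{div}\mB$,
\begin{align*}
\E[\kappa(\X)V(\X)]
&\stackrel{\rm(a)}{\le}\E\|\nabla\iota\|^2_{\mW^{-1}}-2\E\langle\nabla\iota,\mW^{-1}\vb\rangle+\mathcal R\\
&\stackrel{\rm(b)}{=}\E\langle\nabla\iota,\mW^{-1}(\mI_k-2\mB)\nabla\iota\rangle+\mathcal R
\stackrel{\rm(c)}{\le}\varepsilon\,\mmse(\X|\Y)+\mathcal R .
\end{align*}
Here (a) is Lemma~\ref{lem:BL}; (b) uses \eqref{eq:orth} and $\E[\nabla\iota|\Y]=\mathbf 0$; and (c) combines \eqref{eq:grad} and \eqref{eq:constraint}.
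\end{IEEEproof}

\begin{remark}
In case 1), the choice $\varepsilon=\rho^{-2}$ gives $\mathcal R=0$ and recovers \eqref{eq:old}. Suppose now that $\E\|\vs\|^2<\infty$ and $\E[\kappa(\X)V(\X)]>0$. Then $\mathcal R\to0$ as $\varepsilon\to\infty$, so \eqref{eq:ext} gives a positive bound even when $\rho=0$. If $\rho>0$ and $\|\mJ(\Y)\|<1/\rho$ almost surely, then, as $\varepsilon\uparrow\rho^{-2}$,
\[
\mathcal R\le(1-\varepsilon\rho^2)\,\E\big[\|\vs\|^2\,1\{\|\mJ(\Y)\|^2>\varepsilon\}\big]=o(1-\varepsilon\rho^2).
\]
In that case \eqref{eq:ext} strictly improves \eqref{eq:old} with no curvature assumption.
\end{remark}

\subsection{Example: Normal Samples with Unknown Variance and an Arbitrary Prior}
Let $X>0$, and observe $Z_i/\sqrt{2X}$ for $i=1,\dots,n$, where the $Z_i$ are independent standard normal variables, independent of $X$. The case $n=1$ with a gamma prior is computed in \cite{ZDC}. Put $a=n/2$ and $G=\frac12\sum_iZ_i^2$, so that $G$ is gamma distributed with shape $a$ and rate one. The statistic $Y=\log(G/X)$ is sufficient, and
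\[
f_{Y|X}(y|x)\propto x^a\eu^{ay-x\eu^y},\qquad T(y)=-\eu^y .
\]
The Jacobian is unbounded, both for $Y$ and for the original samples. In either description, $\rho=0$ and $L_0=0$.

\begin{prop}
Let $a>3$ and $\E X^3<\infty$. Then $\eta_a:=\frac{2a-1}{4(a-1)}\E X-\E[XV(X)]$ is nonnegative, and
\begin{equation}\label{eq:gamma}
\mmse(X|Y)\ge\frac{\E X^2}{a-2}-\sqrt{\frac{2\eta_a\,\E X^3}{(a-2)(a-3)}} .
\end{equation}
If $X$ has a pdf, the ratio of the two sides tends to one as $n\to\infty$.
\end{prop}
\begin{IEEEproof}
Apply case 2) of Theorem~\ref{thm:ext} with $\kappa(x)=x$, $W(y)=\eu^y$ and $B(y)=(1-\varepsilon\eu^{-y})/2$. Then \eqref{eq:constraint} holds with equality. Given $X=x$,
\[
s=a-G,\qquad W^{-1}=\frac xG,\qquad B=\frac12\Big(1-\frac{\varepsilon x}{G}\Big),\qquad
Bs+B'=\frac12\Big(a-G+\varepsilon x\,\frac{G-a+1}{G}\Big).
\]
From $\E G^{-j}=1/((a-1)\cdots(a-j))$, we obtain $\E_x[s^2/W]=xa/(a-1)$ and
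\begin{align*}
\E_x\Big[\frac{(Bs+B')^2}{W}\Big]&=\frac{x}{4(a-1)}\Big(a-\frac{2a\varepsilon x}{a-2}+\frac{(a+1)\varepsilon^2x^2}{(a-2)(a-3)}\Big),\\
x\,\E_x[B^2]&=\frac{x}{4(a-1)}\Big(a-1-2\varepsilon x+\frac{\varepsilon^2x^2}{a-2}\Big).
\end{align*}
Substitution in \eqref{eq:ext} gives, for every $\varepsilon>0$,
\[
\mmse(X|Y)\ge\frac{\E X^2}{a-2}-\frac{\eta_a}{\varepsilon}-\frac{\varepsilon\,\E X^3}{2(a-2)(a-3)} .
\]
The MMSE is finite, so letting $\varepsilon\to0$ shows that $\eta_a\ge0$. Optimizing over $\varepsilon$ gives \eqref{eq:gamma}.

The estimator $(a-1)\eu^{-Y}$ has mean squared error $\E X^2/(a-2)$. It therefore remains to prove that $\eta_a\to0$. Write $Y-\log a=-\log X+\sigma N$, with $\sigma=a^{-1/2}$ and $N=\sqrt a\log(G/a)$. These changes of variables preserve the information density. The pdf of $N$ is
\[
g_\sigma(z)=c_a\exp\Big(-z^2\int_0^1(1-r)\eu^{r\sigma z}\dd r\Big),
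\]
where $c_a\to(2\pi)^{-1/2}$ by Stirling's formula. Thus $g_\sigma\to\varphi$ pointwise. The bound $\eu^{r\sigma z}\ge\eu^{-r|z|}$ gives $g_\sigma(z)\le c_a\eu^{1-|z|}$. By Lemma~\ref{lem:Leb} and Fatou's lemma, $\liminf\E[XV(X)]\ge\E X/2$. Hence $\eta_a\to0$.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
All functions are evaluated at $\Z$. Put $S=\|\Z\|^2-k$, $\vv=\E\nabla F$ and $\eta=\E\Delta F$. Let $w_n$ be the second moment of the degree-$n$ Hermite component of $F$. Gaussian integration by parts gives $\E\Delta g=\E[Sg]$. For $g=F^2/2$, this reads
\begin{equation}\label{eq:energy}
\E\|\nabla F\|^2=\tfrac12\E[SF^2]-\E[F\Delta F].
\end{equation}

For the first term, the entropy inequality gives $\E[F^2S/4]\le\Ent(F^2)+\E[F^2]\log\E\,\eu^{S/4}$. Since $\log\E\,\eu^{S/4}=\frac k2(\log2-\frac12)$,
\begin{equation}\label{eq:first}
\tfrac12\E[SF^2]\le2\,\Ent(F^2)+0.2k\,\E[F^2].
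\end{equation}

For the second term, average the tangent-plane inequality $F(\z)\ge F(\Z)+\langle\nabla F(\Z),\z-\Z\rangle$ over $\Z$. Since $\E\langle\Z,\nabla F\rangle=\eta$, we get $F(\z)\ge\langle\vv,\z\rangle-\eta$ for every $\z$. Therefore
\begin{align*}
-\E[F\Delta F]
&\stackrel{\rm(a)}{\le}\eta^2-\E[\langle\vv,\Z\rangle\Delta F]
\stackrel{\rm(b)}{=}(\E[SF])^2-\E[(S-2)\langle\vv,\Z\rangle F]\\
&\stackrel{\rm(c)}{\le}2k\,w_2+\sqrt{(2k+4)w_1w_3}
\stackrel{\rm(d)}{\le}2k\,\E[F^2].
\end{align*}
Step (a) uses $\Delta F\ge0$. Step (b) applies $\E\Delta g=\E[Sg]$ to $F$ and to $\langle\vv,\z\rangle F$, and uses $\vv=\E[\Z F]$. Step (c) is Cauchy--Schwarz: $S$ and $(S-2)\langle\vv,\Z\rangle$ have pure Hermite degrees two and three, and their second moments are $2k$ and $(2k+4)\|\vv\|^2=(2k+4)w_1$. Step (d) uses $2\sqrt{w_1w_3}\le w_1+w_3$ and $\sqrt{2k+4}\le4k$.

Inserting this estimate and \eqref{eq:first} into \eqref{eq:energy} proves the lemma.

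\section{Proof of Lemma~\ref{lem:Leb}}\label{app:Leb}
Let $p$ be the density of the absolutely continuous part of $P_\X$. For fixed $\x$, let $\nu$ be the total variation measure of $P_\X-p(\x)\,\mathrm{Leb}$. Let $\mathcal B_r$ be the ball of radius $r$ around $\x$. By the Lebesgue differentiation theorem for measures, for Lebesgue-almost every $\x$ the ratio $\nu(\mathcal B_r)/r^k$ tends to $0$ as $r\to0$. It is then bounded on $(0,\infty)$.

Fix such an $\x$ with $p(\x)>0$. For each $\z$,
\[
|f_\Y(\x+\sigma\z)-p(\x)|
\le\frac{C\eu^{\|\z\|}}{\sigma^k}\int\eu^{-\|\x-\x'\|/\sigma}\,\nu(\mathrm d\x')
=C\eu^{\|\z\|}\int_0^\infty\eu^{-r}\,\frac{\nu(\mathcal B_{\sigma r})}{\sigma^k}\dd r\to0
\]
by dominated convergence. Hence $\iota(\x;\x+\sigma\z)-\iota(\x;\x+\sigma\z')\to(\|\z'\|^2-\|\z\|^2)/2$ for all $\z,\z'$. Fatou's lemma, applied to
\[
V(\x)=\frac12\iint\big(\iota(\x;\x+\sigma\z)-\iota(\x;\x+\sigma\z')\big)^2g_\sigma(\z)g_\sigma(\z')\dd\z\dd\z',
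\]
gives $\liminf V(\x)\ge\Var(\|\Z\|^2/2)=k/2$.

\section{Proof of Part 2) of Theorem~\ref{thm:low}}\label{app:finite}
Put $t=\delta/(2\sigma)$ and condition on $\X=\x$. For $\x'\ne\x$, let
\[
t_{\x'}=\frac{\|\x'-\x\|}{2\sigma},\qquad
\mathbf u_{\x'}=\frac{\x'-\x}{\|\x'-\x\|},\qquad
R_{\x'}=\frac{p_{\x'}f_{\Y|\X}(\Y|\x')}{p_\x f_{\Y|\X}(\Y|\x)}
=\frac{p_{\x'}}{p_\x}\,\eu^{2t_{\x'}\langle\mathbf u_{\x'},\Z\rangle-2t_{\x'}^2}.
\]
Then $\iota=\log(1/p_\x)-\xi$, where $\xi=\log(1+\sum_{\x'\ne\x}R_{\x'})$. The variable $\log R_{\x'}$ is normal, and its pdf at $\ell$ is at most
\begin{equation}\label{eq:pdf}
\frac{\varphi(t_{\x'})}{2t_{\x'}}\sqrt{\frac{p_{\x'}}{p_\x}}\;\eu^{-\ell/2}.
\end{equation}
We repeatedly use $Q(z)\simeq\varphi(z)/z$ as $z\to\infty$.

\emph{Upper bounds.} The posterior probability of $\x'$ is at most $R_{\x'}/(1+R_{\x'})$, and $\int_\R\eu^{\ell/2}(1+\eu^\ell)^{-1}\dd\ell=\pi$. By \eqref{eq:pdf},
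\begin{equation}\label{eq:mmseup}
\mmse(\sigma^2)\le\frac12\sum_\x\sum_{\x'\ne\x}p_\x\|\x-\x'\|^2\,\E_\x\frac{R_{\x'}}{1+R_{\x'}}
\le(1+o(1))\frac{\pi\delta^2A}{4}Q(t).
\end{equation}
Similarly, $V(\x)\le\E_\x\xi^2\le n\sum_{\x'\ne\x}\E_\x\log^2(1+R_{\x'})=O(Q(t))$, because $\eu^{-\ell/2}\log^2(1+\eu^\ell)$ is integrable. Hence $L_0=O(\sigma^2Q(t))$.

\emph{The tail of $\xi$.} For fixed $r>0$,
\[
\Pr\nolimits_\x(R_{\x'}>r)\simeq Q(t_{\x'})\sqrt{p_{\x'}/(p_\x r)} .
\]
For fixed $\beta>0$, the probability that two distinct ratios $R_{\x'}$ and $R_{\x''}$ both exceed $\beta$ is $o(Q(t))$. This is immediate if either point is farther than $\delta$ from $\x$. Otherwise, the event implies $\langle\mathbf u_{\x'}+\mathbf u_{\x''},\Z\rangle\ge2t-o(1)$, while $\|\mathbf u_{\x'}+\mathbf u_{\x''}\|<2$.

The event $\{\sum R_{\x'}>r\}$ contains $\{\max R_{\x'}>r\}$. Conversely, it implies that $\max R_{\x'}>r-n\beta$ or that two ratios exceed $\beta$. Apply the Bonferroni inequalities, let $\sigma\to0$, and then let $\beta\to0$. For each $u>0$, we get
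\begin{equation}\label{eq:tail}
\frac{\Pr_\x(\xi>u)}{Q(t)}\to\frac{A_\x}{\omega(u)},\qquad
\omega(u)=\sqrt{\eu^u-1},\qquad
A_\x=\sum_{\x':\|\x'-\x\|=\delta}\sqrt{\frac{p_{\x'}}{p_\x}} .
\end{equation}

\emph{Lower bound on $L_2$.} Suppose that $A_\x>0$. By Lemma~\ref{lem:Ehr}, $D(\x)=\mathcal D(\xi)$ is finite, so the function $q$ associated with $\xi$ is locally absolutely continuous. Define $z_u$ by $Q(z_u)=\Pr_\x(\xi>u)$. Then $q(z_u)=u$, and $z_u\simeq t$ by \eqref{eq:tail}.

Fix $0<u<u'$. Since $(1/Q)'(z)=\varphi(z)/Q(z)^2\simeq z^2/\varphi(z)$,
\[
\int_{z_u}^{z_{u'}}\frac{\mathrm dz}{\varphi(z)}\simeq\frac1{t^2}\Big(\frac1{Q(z_{u'})}-\frac1{Q(z_u)}\Big)\simeq\frac{\omega(u')-\omega(u)}{t^2A_\x Q(t)} .
\]
The Cauchy--Schwarz inequality, applied to $u'-u=\int_{z_u}^{z_{u'}}q'(z)\dd z$, now gives
\[
\int_{z_u}^{z_{u'}}q'(z)^2\varphi(z)\dd z\ge(1-o(1))\,t^2A_\x Q(t)\,\frac{(u'-u)^2}{\omega(u')-\omega(u)} .
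\]
Sum over a finite partition of a compact subinterval of $(0,\infty)$ and let $\sigma\to0$. Then refine the partition and enlarge the interval. This yields
\[
\liminf_{\sigma\to0}\frac{D(\x)}{t^2Q(t)}\ge A_\x\int_0^\infty\frac{\mathrm du}{\omega'(u)}
=2A_\x\int_0^\infty\eu^{-u}\sqrt{\eu^u-1}\dd u=\pi A_\x .
\]
The same inequality is trivial when $A_\x=0$. Since $\sigma^2t^2=\delta^2/4$ and $\sum_\x p_\x A_\x=A$, we conclude that $L_2\ge(1-o(1))\pi\delta^2AQ(t)/4$. This matches \eqref{eq:mmseup}. Together with $L_2\le\mmse(\sigma^2)$ and the estimate of $L_0$, it proves all the assertions.

\begin{thebibliography}{99}
\bibitem{ZDC} I. Zieder, A. Dytso, and M. Cardone, ``An MMSE lower bound via Poincar\'e inequality,'' arXiv:2205.05848, 2022.
\bibitem{WW} E. Weinstein and A. J. Weiss, ``A general class of lower bounds in parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
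\bibitem{ZZ} J. Ziv and M. Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
\bibitem{JDC} M. Jeong, A. Dytso, and M. Cardone, ``A comprehensive study on Ziv-Zakai lower bounds on the MMSE,'' arXiv:2404.04366, 2024.
\bibitem{Aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er-Rao bounds, and inequalities for log-concave priors,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.
\bibitem{DPS} A. Dytso, H. V. Poor, and S. Shamai (Shitz), ``A general derivative identity for the conditional mean estimator in Gaussian noise and some applications,'' arXiv:2104.01883, 2021.
\bibitem{DCZ} A. Dytso, M. Cardone, and I. Zieder, ``Meta derivative identity for the conditional expectation,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{Moh} M. Bakhshizadeh Mohajer, L. Barletta, D. Tuninetti, A. Tomasoni, D. Lo Iacono, and F. Osnato, ``MMSE channel estimation in fading MIMO Gaussian channels with blockage: A novel lower bound via Poincar\'e inequality,'' arXiv:2410.22941, 2024.
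\bibitem{WV} Y. Wu and S. Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{HK} C. Houdr\'e and A. Kagan, ``Variance inequalities for functions of Gaussian variables,'' \emph{J. Theoret. Probab.}, vol. 8, 1995.
\bibitem{BakL} D. Bakry and M. Ledoux, ``A logarithmic Sobolev form of the Li-Yau parabolic inequality,'' \emph{Rev. Mat. Iberoam.}, vol. 22, 2006.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\bibitem{Harge} G. Harg\'e, ``Reinforcement of an inequality due to Brascamp and Lieb,'' \emph{J. Funct. Anal.}, vol. 254, 2008.
\bibitem{BGG} F. Bolley, I. Gentil, and A. Guillin, ``Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp-Lieb inequalities,'' \emph{Ann. Probab.}, vol. 46, 2018.
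\bibitem{Ehr} A. Ehrhard, ``In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 17, 1984.
\bibitem{CK} E. A. Carlen and C. Kerce, ``On the cases of equality in Bobkov's inequality and Gaussian rearrangement,'' \emph{Calc. Var. Partial Differential Equations}, vol. 13, 2001.
\bibitem{Caf} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol. 214, 2000.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\bibitem{HPA} C. Houdr\'e and V. P\'erez-Abreu, ``Covariance identities and inequalities for functionals on Wiener and Poisson spaces,'' \emph{Ann. Probab.}, vol. 23, 1995.
\bibitem{Alv} A. Alvarado, F. Br\"annstr\"om, E. Agrell, and T. Koch, ``High-SNR asymptotics of mutual information for discrete constellations with applications to BICM,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
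\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, ``The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems,'' \emph{J. Funct. Anal.}, vol. 214, 2004.
\end{thebibliography}

\end{document}
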